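# Wigner's Invariance Conjecture: Sum Rules for Levels and Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacitance distribution of a one-channel chaotic cavity follows from a conjecture of Wigner, according to which the statistics of levels and widths is unchanged by a constant shift of the scattering phase. We ask what this invariance, imposed on the joint distribution, demands by itself. No random-matrix model and no independence are assumed. For stationary ensembles with ideal coupling and finite moments, we find an exact relation between the level–width covariance and the absorption. It implies that the width–width and level–width correlations cannot both decay exponentially, so that no finite-range choice of widths makes a Poisson spectrum invariant. Stretched-exponential decay is possible. Under clustering assumptions, the invariance forces the Dyson–Mehta logarithm for the level–width covariance and Porter–Thomas cumulants for the summed widths, with a common index $\beta$. It then also yields a necessary and sufficient condition for the random-matrix capacitance distribution of that index.

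&nbsp;

The capacitance of a small conductor is sensitive to its density of states, and hence to the time that an electron spends in it [1]. For a cavity attached to a one-mode lead, the ratio of the electrochemical to the geometric capacitance is $\alpha=\tau/(\tau+\eta)$, where $\tau$ is the dimensionless time delay and $\eta$ is a constant. Gopar, Mello and Büttiker [2] obtained the distribution of $\alpha$ from the time-delay density

$$
w_\beta(\tau)\propto\tau^{-2-\beta/2}\,e^{-\beta/2\tau}. \tag{1}
$$

Their argument has two inputs: the Porter–Thomas law for the widths of the levels [3], and an invariance conjectured by Wigner [4]. In their simulations the conjecture held for the Gaussian ensembles and failed for a Poisson spectrum.

The conjecture was later established for random-matrix cavities by Brouwer, Frahm and Beenakker [5]. The corresponding invariance is known for the circular ensembles of any index $\beta>0$ and for their bulk limits [6]. These results lead from random matrices to the invariance. The recent characterizations of random-matrix level statistics [7] start from the equilibrium equations of the logarithmic gas. The distribution of the scattering phase at one energy gives no information, since it is the same for Poisson and random-matrix spectra [8].

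One is thus led to ask whether a Poisson spectrum could satisfy the conjecture with better chosen widths and, more generally, how much of random-matrix theory the conjecture already contains. These questions are the subject of this letter.

We describe the cavity by a random meromorphic function $K$ that is real on the real axis and maps the upper half plane into itself. Its poles $E_\lambda$ are the levels, its residues $-\Gamma_\lambda$ define the widths, and

$$
S(E)=\frac{1+iK(E)}{1-iK(E)}=e^{i\theta(E)},\qquad h=\frac{\theta'}2,\qquad \Gamma_\lambda=\frac1{h(E_\lambda)} . \tag{2}
$$

Let $N(I)$ be the number of levels in an interval $I$, and $W(I)$ the sum of their widths. For $I=[0,L]$ we write $N_L$ and $W_L$. By an *ensemble* we always mean one with three properties:

- its distribution is invariant under energy shifts;
- the coupling is ideal, i.e. $K(iy)\to i$ almost surely as $y\to\infty$;
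- all moments of $N_1$ and $W_1$ are finite.

The levels and widths then determine $K$. We choose units in which the mean spacing is $\pi$, so that $\tau=h$. We take Wigner's conjecture in the form used in Ref. [5], which concerns the joint distribution of all levels and widths.

*Conjecture*: for every constant $\phi$, the function

$$
K_\phi=\frac{K+\tan\phi}{1-K\tan\phi}, \tag{3}
$$

whose scattering matrix is $e^{2i\phi}S$, has the same distribution as $K$.

This property has many solutions. For instance, the product of an invariant $S$ with any independent stationary one is again invariant.

To state the results we introduce, for $z=E+iy$ with $y>0$, the smoothed densities

$$
n(z)=\sum_\lambda\frac{y}{|E_\lambda-z|^2},\qquad
v(z)={\rm Im}\,K(z)=\sum_\lambda\frac{y\,\Gamma_\lambda}{|E_\lambda-z|^2}, \tag{4}
$$

and the covariances

$$
\begin{gathered}
C_L={\rm cov}(N_L,W_L),\\
c_{WW}(r)={\rm cov}(W_1,W[r,r+1]),\qquad c_{NW}(r)={\rm cov}(N_1,W[r,r+1]).
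\end{gathered}
$$

We call the widths *unbiased* if each has conditional mean 1, given all the levels. Unbiased widths may be correlated with one another in any way. For them, $C_L$ is the number variance ${\rm var}\,N_L$.

*Theorem 1.* Every ensemble that satisfies the conjecture obeys

$$
{\rm cov}[n(iy),v(iy)]=\frac12\frac{d}{dy}\left\langle\ln\left(1-|S(iy)|^2\right)\right\rangle , \tag{5}
$$

$$
0\le C_L=o(L),\qquad \int_1^\infty C_L\,\frac{dL}{L^2}<\infty . \tag{6}
$$

Suppose further that either (a) $c_{WW}$ is integrable, or (b) the widths are unbiased and, given the levels, pairwise uncorrelated. Then the limit

$$
\frac2\beta=\lim_{L\to\infty}\frac{{\rm var}\,W_L}{\langle N_L\rangle} \tag{7}
$$

exists and defines $\beta\in(0,\infty]$. If, in addition, the fourth central moment of $W_L$ is $o(L^3)$, then

$$
C_L=\frac{2}{\pi^2\beta}\ln L+o(\ln L). \tag{8}
$$

The quantity $1-|S(iy)|^2$ is the probability of absorption in a uniformly lossy cavity. For unbiased widths, Eq. (6) excludes every spectrum whose number variance grows linearly, and Eq. (8) is the Dyson–Mehta law [9]. Note that $\beta$ is defined here by the fluctuations of the widths, with no reference to a symmetry class.

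One might try to evade Eq. (6) by making the widths large where the levels are sparse. No short-range prescription succeeds.

*Theorem 2.* In an ensemble that satisfies the conjecture, $c_{WW}$ and $c_{NW}$ cannot both decay exponentially. In particular, the conjecture fails for every ensemble of Poisson levels in which each width is a function of the nearby levels and of independent random marks attached to them. Here "nearby" may mean within a fixed distance or among a fixed number of neighbors. On the other hand, for each $0<\epsilon<1$ there is an ensemble satisfying the conjecture in which both functions are $O(\exp[-c|r|^{1-\epsilon}])$, with $c>0$, and ${\rm var}\,N_L\sim\langle N_L\rangle$.

Our last result requires the *cluster property*: for every $k\ge2$, each joint cumulant of order $k$ of the measures $N$ and $W$ has finite total variation on $[0,1]\times\mathbb R^{k-1}$. This is Brillinger's mixing condition. It holds for the orthogonal and unitary ensembles, whose cluster functions are cyclic products of kernels of order $1/r$ [10]. We denote averages over levels (Palm averages) by a subscript $\lambda$, and put

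$$
R_m=\lim_{L\to\infty}{\rm cov}_\lambda\Big(\Gamma_\lambda^m,\sum_{0<|E_\mu-E_\lambda|<L}\Gamma_\mu\Big).
$$

*Theorem 3.* If an ensemble satisfies the conjecture and has the cluster property, then for all $m\ge1$ the cumulants $\kappa_m$ of the summed width obey

$$
\lim_{L\to\infty}\frac{\kappa_m(W_L)}{\langle N_L\rangle}=(m-1)!\left(\frac2\beta\right)^{m-1}, \tag{9}
$$

with $\beta$ given by Eq. (7). Moreover, the limits $R_m$ exist and

$$
\langle\Gamma^{m+1}\rangle_\lambda=\Big(1+\frac{2m}\beta\Big)\langle\Gamma^m\rangle_\lambda-R_m . \tag{10}
$$

For finite $\beta$, the time delay has the density (1) with this $\beta$ if and only if all the $R_m$ vanish.

The numbers in Eq. (9) are the cumulants of a single Porter–Thomas width. Thus, within this class, the widths add up as if they were independent Porter–Thomas variables, whatever their individual distribution.

Several ideas used below have precedents. Approximate relations between the spectral form factor and a return probability were found in Refs. [11], and Eq. (17) may be viewed as an exact counterpart. Uniformity of the reflection phase has been used to relate the distributions of $|S|$ and ${\rm Im}\,K$ in lossy cavities [12]. The extraction of sum rules, and of limits on the decay of correlations, from a long-range term in an equilibrium hierarchy comes from the theory of charged fluids [13].

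We begin the derivation with the dependence of the densities (4) on $\phi$. With $s=-S$ we have $K=i(1+s)/(1-s)$, so that

$$
K_\phi=i+2i\sum_{p\ge1}e^{2ip\phi}s^p,\qquad v_\phi=1+2\,{\rm Re}\sum_{p\ge1}e^{2ip\phi}s^p . \tag{11}
$$

By stationarity the levels extend to both ends of the axis, and $\theta$ is an increasing bijection of $\mathbb R$. The levels of $K_\phi$ solve $\theta/2+\phi=\pi/2$ modulo $\pi$. They therefore move with velocity $dE_\lambda/d\phi=-\Gamma_\lambda$, which gives the continuity equation

$$
\partial_\phi n_\phi={\rm Im}\sum_\lambda\frac{\Gamma_\lambda}{(E_\lambda-z)^2}=\partial_E v_\phi . \tag{12}
$$

The series may be integrated term by term over $\phi$, because the sum of the absolute values is $v_\phi/y$, which is bounded in $\phi$. From Eqs. (11) and (12),

$$
n_\phi=\bar n+{\rm Im}\sum_{p\ge1}\frac{e^{2ip\phi}}p\,(s^p)' , \tag{13}
$$

where $\bar n$ does not depend on $\phi$. The absolute values of the terms in this series sum to at most $1/y$, by the Schwarz–Pick inequality $|s'|\le(1-|s|^2)/2y$.

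On the real axis, $s^p$ is a continuous stationary process of modulus one. By Bochner's theorem it has a spectral probability measure $\rho_p$. Since $s^p$ is bounded and analytic in the upper half plane, $\rho_p$ is carried by $t\ge0$. Since $s(iy)\to0$, it has no atom at the origin. Hence

$$
\big\langle s(z)^p\,\overline{s(z')}{}^{\,p}\big\rangle=\int_{t>0}e^{it(z-\bar z')}\rho_p(dt).
$$

We define two positive measures,

$$
A=\sum_{p\ge1}\rho_p,\qquad B=\sum_{p\ge1}\frac{\rho_p}p,\qquad 0\le B\le A. \tag{14}
$$

In terms of $V_y=|S(iy)|^2/(1-|S(iy)|^2)$, their Laplace transforms are

$$
\int e^{-2ty}A(dt)=\langle V_y\rangle,\qquad\int e^{-2ty}B(dt)=\langle\ln(1+V_y)\rangle . \tag{15}
$$

Now assume the conjecture, so that any quantity may be averaged over $\phi$ before its expectation is taken. Equation (11) gives $\langle v\rangle=1$, so the mean width is 1. It also gives $2\langle V_y\rangle={\rm var}\,v(iy)<\infty$. In the product of $n_\phi$ with $v_\phi-1$, the unknown term $\bar n$ averages to zero. We obtain

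$$
\begin{aligned}
{\rm cov}[v(z),v(z')]&=2\,{\rm Re}\int e^{it(z-\bar z')}A(dt),\\
{\rm cov}[n(z),v(z')]&={\rm Re}\int e^{it(z-\bar z')}\,t\,B(dt).
\end{aligned} \tag{16}
$$

The second line, with Eq. (15), proves Eq. (5).

As $y\to0$, the integral $\pi^{-1}\int_Iv(E+iy)\,dE$ tends to $W(I)$ in mean square, and likewise for $n$ and $N$. Write $\hat I(t)=\int_Ie^{itE}dE$. Then

$$
\begin{aligned}
{\rm cov}[W(I),W(J)]&=\frac2{\pi^2}\,{\rm Re}\int\hat I\,\overline{\hat J}\,A(dt),\\
{\rm cov}[N(I),W(J)]&=\frac1{\pi^2}\,{\rm Re}\int\hat I\,\overline{\hat J}\;t\,B(dt).
\end{aligned} \tag{17}
$$

The limit on the right is justified by monotone convergence for $I=J$, and then by dominated convergence in general.

We shall also need the moments of $V_y$. By Eq. (11), $2V_y$ is the average over $\phi$ of $[v_\phi(iy)-1]^2$. Moreover,

$$
v(iy)-1=\int_0^\infty\frac{2xy}{(x^2+y^2)^2}\Big(W[-x,x]-\frac{2x}\pi\Big)dx .
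$$

Writing $\|X\|_q=\langle|X|^q\rangle^{1/q}$, the inequalities of Jensen and Minkowski give, for $q\ge1$,

$$
\|2V_y\|_q^{1/2}\le\|v(iy)-1\|_{2q}\le\int_0^\infty\frac{2xy}{(x^2+y^2)^2}\,\Big\|W_{2x}-\frac{2x}\pi\Big\|_{2q}dx . \tag{18}
$$

The last norm is always $O(1+x)$, so every moment of $V_y$ is bounded for $y\ge1$. Under the fourth-moment hypothesis of Theorem 1, the norm for $q=2$ is $o(x^{3/4})$, and hence $\langle V_y^2\rangle=o(1/y)$.

We can now complete the proof of Theorem 1. Equation (17) gives

$$
{\rm var}\,W_L=\frac4{\pi^2}\int\frac{1-\cos tL}{t^2}A(dt),\qquad C_L=\frac2{\pi^2}\int\frac{1-\cos tL}{t}B(dt)\ge0 . \tag{19}
$$

Integrating the first formula over $0<L<1$ shows that $\int_1^\infty t^{-2}A(dt)<\infty$. Since $2/pt\le p^{-2}+t^{-2}$, we also have $\int_1^\infty t^{-1}B(dt)<\infty$. The range $t>1$ therefore contributes only a bounded amount to either quantity in Eq. (19).

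On $(0,1]$ the measure $B$ is finite. The function $(1-\cos tL)/tL$ is bounded and tends to zero as $L\to\infty$, and $\int_0^\infty(1-\cos tL)L^{-2}dL=\pi t/2$. These two facts prove Eq. (6).

We claim that in cases (a) and (b) the measure $A$ has a bounded density $a(t)$ on $(0,1]$, with a limit at $t=0$. In case (a) this follows from Eq. (17), since $a(t)\sin^2(t/2)/t^2$ is a constant multiple of the Fourier transform of $c_{WW}$. In case (b), $W-N$ is a white noise uncorrelated with $N$. If $\sigma^2=\langle(\Gamma-1)^2\rangle_\lambda$, Eq. (16) then gives

$$
A(dt)=\frac t2\,B(dt)+\frac{\sigma^2}2\,dt .
$$

Together with $0\le B\le A$, this yields $\sigma^2/2\le a(t)\le\sigma^2/(2-t)$ for $t<2$, and the claim follows.

In both cases the first of Eqs. (19) gives Eq. (7), with $a(0)=1/\beta$. If $B$ were replaced by $A$ on $(0,1]$, the second would give Eq. (8). It remains to bound the contribution of the positive measure $D=A-B$. By Eq. (15),

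$$
e^{-2}D(0,1/y]\le\langle V_y-\ln(1+V_y)\rangle\le\tfrac12\langle V_y^2\rangle=o(1/y).
$$

The contribution of $D$ is therefore at most a constant times

$$
\int_{(0,1]}\min(L,1/t)\,D(dt)=D(0,1]+\int_{1/L}^1D(0,t]\,\frac{dt}{t^2}=o(\ln L).
$$

This proves Theorem 1.

As a check, consider the unitary ensemble. Its form factor gives $tB(dt)=\min(t/2,1)\,dt$. The known reflection statistics [12] can be written as ${\rm Prob}(V_y>x)=e^{-g(1+x)}[1+(e^g-1)(1+x)]$, with $g=4y$. Both sides of the second of Eqs. (15) are then equal to $(1-e^{-g})/g+\int_1^\infty e^{-gx}dx/x$.

We turn to Theorem 2. Suppose that $c_{WW}$ and $c_{NW}$ decay exponentially, so that their Fourier transforms are analytic on the real axis. By Eq. (17), $A$ and $B$ have densities $a$ and $b$ on $(0,1]$, and both $a(t)$ and $tb(t)$ extend to *even* analytic functions near $t=0$.

A unit interval is empty with probability at least $1-1/\pi$, while $\langle W_1\rangle>0$. Hence $c_{WW}(0)>0$, and the transform of $c_{WW}$ is not identically zero. It follows that $a(t)\sim a_0t^{2j}$ for some $a_0>0$ and some integer $j\ge0$.

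The even function $tb(t)$ lies between 0 and $ta(t)$ for $t>0$, so it must be $O(t^{2j+2})$. Equation (15) now gives

$$
\langle V_y\rangle\sim a_1\,y^{-2j-1}\quad(a_1>0),\qquad\langle\ln(1+V_y)\rangle=O(y^{-2j-2}). \tag{20}
$$

However, $V\le(1+V)\ln(1+V)$. Separating the cases $V_y\le\sqrt y$ and $V_y>\sqrt y$, we find

$$
\langle V_y\rangle\le(1+\sqrt y)\,\langle\ln(1+V_y)\rangle+y^{-(q-1)/2}\langle V_y^q\rangle .
$$

For $q=4j+4$ the right-hand side is $O(y^{-2j-3/2})$, which contradicts Eq. (20).

For Poisson levels with a rule of fixed range, both covariances vanish at large $r$. For a rule involving a fixed number of neighbors, the widths in a unit interval are determined within a distance $|r|/3$ of it, except on an event of exponentially small probability. Hölder's inequality then gives exponential decay. In either case the conjecture fails.

For the last assertion of Theorem 2 we make the *resonances* independent. Let $z_j=\xi_j+i\gamma_j$ form a Poisson process of intensity $(\epsilon/\pi)\gamma^{-1-\epsilon}d\xi\,d\gamma$ on $\gamma\ge1$. With an independent uniform phase $\vartheta$, put

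$$
S(z)=e^{i\vartheta}\prod_j\frac{1-z/z_j}{1-z/\bar z_j},\qquad h(E)=\sum_j\frac{\gamma_j}{|E-z_j|^2}. \tag{21}
$$

Here $\langle h\rangle=1$, so the product converges. Given the zeros, the phase at any fixed energy is uniform. Thus $S$ is stationary and satisfies the conjecture.

The number of zeros with $|\xi|<2^k<\gamma<2^{k+1}$ tends to infinity almost surely. For $2^k\le y\le2^{k+1}$, each of them contributes to $|S(iy)|$ a factor bounded away from 1. The coupling is therefore ideal.

The count $N_L$ differs by at most 1 from $\pi^{-1}\int_0^Lh\,dE$. By Campbell's formula this Poisson sum has finite moments and variance asymptotic to $L/\pi$. Also, $1/h(E)$ is at most the squared distance from $E$ to the nearest zero, so $W_1$ has finite moments.

To estimate the correlations, let

$$
\psi_r(\xi,\gamma)=2\arctan\frac{r-\xi}\gamma+2\arctan\frac\xi\gamma
$$

be the phase contributed by one zero between the energies 0 and $r$. Keep only the zeros with $0<\xi<r<\gamma<2r$, and rescale by $r$. For $r\ge1$ this gives

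$$
\big|\langle s(r)^p\,\overline{s(0)}{}^{\,p}\rangle\big|\le e^{-c_pr^{1-\epsilon}},\qquad
c_p=\frac\epsilon\pi\int_0^1\!d\xi\int_1^2\frac{1-\cos p\psi_1}{\gamma^{1+\epsilon}}\,d\gamma . \tag{22}
$$

Each $c_p$ is positive, and $c_p$ has a positive limit by the Riemann–Lebesgue lemma. Hence $\inf_pc_p>0$.

Let $I_p(r)=\int_r^{r+1}s^p\,dE$. Since $|h'|\le h$, an integration by parts gives $|I_p(r)|\le{\rm const}/[p\,h(r)]$. By Eq. (17),

$$
\begin{aligned}
c_{WW}(r)&=\frac2{\pi^2}\sum_p{\rm Re}\,\big\langle I_p(0)\,\overline{I_p(r)}\big\rangle,\\
c_{NW}(r)&=\frac1{\pi^2}\sum_p\frac1p\,{\rm Im}\,\big\langle[s(1)^p-s(0)^p]\,\overline{I_p(r)}\big\rangle .
\end{aligned}
$$

Each term is bounded both by ${\rm const}/p^2$ and, through Eq. (22), by a stretched exponential that does not depend on $p$. Summing the smaller of the two bounds completes the proof of Theorem 2.

We now derive Theorem 3 from a general sum rule. Let $F=\int f\,dM_1\cdots dM_k$, where $f$ is a bounded Borel function of compact support on $\mathbb R^k$. Let $m$ of the measures $M_a$ be $W$, and the others $N$. We shall show that

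$$
\chi(F)\equiv\lim_{L\to\infty}{\rm cov}\big(F,W[-L,L]\big)=\frac{2m}\beta\,\langle F\rangle . \tag{23}
$$

Expand both sides in cumulants. By the cluster property, each side is the integral of $f$ against a signed measure whose variation on unit cubes is uniformly bounded. Such a measure is determined by its Poisson integral. It is therefore enough to prove Eq. (23) when $F$ is a product of $m$ factors $v(z_a)$ and $k-m$ factors $n(z_a)$.

We use two consequences of the cluster property for a joint cumulant of $l\ge2$ linear statistics $\int f_a\,dM_a$.

(i) By Hölder's inequality, the cumulant is bounded by a constant times the product of the $L^l(\mathbb R)$ norms of the $f_a$.

(ii) If one $f_a$ is fixed and integrable and the others are uniformly bounded, the cumulant is bounded. It is also continuous under bounded pointwise convergence of the others.

Put $u={\rm Re}\,K$, $\tilde v=v-1$ and $\widetilde W(dx)=W(dx)-dx/\pi$. The difference $K(z)-K(iY)$ is the integral of $(x-z)^{-1}-(x-iY)^{-1}$ against $\widetilde W$. Letting $Y\to\infty$ and using (i), we see that $u(z)$ is the integral of ${\rm Re}\,(x-z)^{-1}$ against $\widetilde W$, with convergence in every moment. In particular,

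$$
U_y\equiv y\,u(iy)=\int\frac{xy}{x^2+y^2}\,\widetilde W(dx),\qquad
T_y\equiv y\,\tilde v(iy)=\int\frac{y^2}{x^2+y^2}\,\widetilde W(dx).
$$

The two integrands are bounded by 1. As $y\to\infty$ they tend pointwise to 0 and 1, respectively.

Let a dot denote $\partial_\phi$ at $\phi=0$. From $\dot K=1+K^2$ and Eq. (12),

$$
\dot v=2uv,\qquad\dot u=-2\tilde v+u^2-\tilde v^2,\qquad\dot n=\partial_Ev .
$$

The conjecture implies that the derivatives of $u(iy)$ and of $Fu(iy)$ have zero mean. Therefore

$$
\langle\dot F\,U_y\rangle=2\,{\rm cov}(F,T_y)-\frac1y\,{\rm cov}\big(F,U_y^2-T_y^2\big). \tag{24}
$$

We expand each term in cumulants and let $y\to\infty$. By (ii), the first term on the right tends to $2\chi(F)$. In the second term, every cumulant containing $U_y$ or $T_y$ also contains a factor of $F$. That covariance is thus bounded, and the term tends to zero.

On the left, every factor in $\dot F$ has an integrable test function, except the factor $u(z_a)$ produced by differentiating $v(z_a)$. We have $\langle U_y\rangle=0$, and by (ii) any cumulant that joins $U_y$ to an integrable factor tends to zero. Only the pairing of $U_y$ with $u(z_a)$ survives, and the remaining factors then sum to $2\langle F\rangle$.

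To evaluate the pairing, note that Eq. (11) gives $\langle[K(z)-i][K(z')-i]\rangle=0$. Its real part shows that

$$
\langle u(z_a)\,U_y\rangle={\rm cov}[v(z_a),T_y]\longrightarrow\pi\lim_{L\to\infty}\frac{{\rm var}\,W_L}L=\frac2\beta .
$$

There are $m$ such terms, so the left side of Eq. (24) tends to $(4m/\beta)\langle F\rangle$. This proves Eq. (23).

Adjoining a variable $X$ to a cumulant amounts to replacing, one at a time, each moment $\langle F\rangle$ in its moment expansion by ${\rm cov}(F,X)$. Equation (23) thus says that adjoining the total width to an $m$th cumulant of $W$ multiplies it by $2m/\beta$. The limits $k_m=\lim\kappa_m(W_L)/L$, which are the total masses of the cumulant measures per unit length, therefore obey $k_{m+1}=(2m/\beta)k_m$. Since $k_1=1/\pi$, we obtain Eq. (9).

Next let $f$ be the indicator of $x_1=\dots=x_m\in[0,1]$, so that $F$ is the sum of $\Gamma_\lambda^m$ over the levels in $[0,1]$. For $m=0$ take $F=N_1$. Written as a level average, Eq. (23) becomes

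$$
\lim_{L\to\infty}\Big\langle\Gamma_\lambda^m\Big(\Gamma_\lambda+\sum_{0<|E_\mu-E_\lambda|<L}\Gamma_\mu-\frac{2L}\pi\Big)\Big\rangle_\lambda=\frac{2m}\beta\langle\Gamma^m\rangle_\lambda .
$$

Subtracting $\langle\Gamma^m\rangle_\lambda$ times the case $m=0$ gives Eq. (10). All the $R_m$ vanish exactly when the widths have the moments of $\chi^2_\beta/\beta$, and these moments determine that distribution.

To pass to time delays we use Wigner's change of variable from $E$ to $\phi$ [2,4]. In any ensemble it gives

$$
\langle g(h,S)\rangle=\frac1\pi\int_0^\pi\big\langle\Gamma\,g(1/\Gamma,-e^{-2i\phi})\big\rangle_{\lambda,\phi}\,d\phi , \tag{25}
$$

where the inner average is over the levels of $K_\phi$. Under the conjecture, the distribution of $1/\tau$ is thus that of $\Gamma$, weighted by $\Gamma$. This correspondence is one-to-one and takes $\chi^2_\beta/\beta$ to Eq. (1). Theorem 3 is proved.

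For Poisson levels carrying independent, identically distributed widths, as in the simulations of Ref. [2], one can say more: even the distribution of a single width cannot be invariant. Let $X=K(0)$ and $Y=K'(0)=(1+X^2)h(0)$. If that distribution were invariant, Eq. (25) would make $X$ a standard Cauchy variable independent of $h(0)$. For $k>0$ we would then have

$$
\langle e^{ikX}/Y\rangle=\tfrac12\langle\Gamma^2\rangle_\lambda\,(1+k)\,e^{-k}. \tag{26}
$$

On the other hand, $X$ is the symmetrically summed series $\sum_\lambda\Gamma_\lambda/E_\lambda$ [8]. Campbell's formula and the identity $\int[1-\cos(c/x)]\,dx=\pi|c|$ give, for $q>0$,

$$
\langle e^{ikX-kqY}\rangle=\exp\Big[-\big\langle|k\Gamma+\sqrt{2kq\Gamma}\,Z|\big\rangle\Big]
=\exp\Big[-k-2\big\langle(\sqrt{2kq\Gamma}\,Z-k\Gamma)_+\big\rangle\Big],
$$

where $Z$ is an independent standard Gaussian variable. The positive part is at most $qZ^2/2$ and tends to zero as $k\to\infty$. Integrating over $q$ and applying Fatou's lemma, we find $k^{-1}e^k\langle e^{ikX}/Y\rangle\to\infty$. This contradicts Eq. (26).

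In summary, Wigner's invariance ties the level–width covariance to the width–width covariance through a single family of positive measures, Eq. (17). This rules out every ensemble with exponentially decaying correlations, and with it every finite-range repair of the Poisson spectrum. Under the clustering conditions stated above, the invariance also produces the Dyson–Mehta logarithm and the Porter–Thomas cumulants, with the same $\beta$. The two inputs of Ref. [2] are therefore closely linked. Given the conjecture, the cluster property and a finite $\beta$, the capacitance distribution found there holds precisely when no power of a width is correlated with the sum of the other widths. We have not decided whether exactly Poisson levels can satisfy the conjecture with a rule of unlimited range. By Theorems 1 and 2, the widths would have to be biased, and the correlations could not decay exponentially.

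&nbsp;

[1] M. Büttiker, H. Thomas and A. Prêtre, Phys. Lett. A **180**, 364 (1993).

[2] V. A. Gopar, P. A. Mello and M. Büttiker, Phys. Rev. Lett. **77**, 3005 (1996).

[3] C. E. Porter and R. G. Thomas, Phys. Rev. **104**, 483 (1956).

[4] E. P. Wigner, Ann. Math. **53**, 36 (1951); **55**, 7 (1952).

[5] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Waves Random Media **9**, 91 (1999).

[6] R. Killip and I. Nenciu, Int. Math. Res. Not. **2004**, 2665; J. Najnudel and B. Virág, arXiv:1904.00848; B. Valkó and B. Virág, arXiv:2207.10626.

[7] P. Bourgade and J. Huang, arXiv:2607.07617; T. Assiotis, arXiv:2609.06832; S. Chabredier and T. Leblé, arXiv:2611.19271.

[8] M. Aizenman and S. Warzel, arXiv:1312.7769.

[9] F. J. Dyson and M. L. Mehta, J. Math. Phys. **4**, 701 (1963).

[10] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, Amsterdam, 2004).

[11] N. Argaman, Y. Imry and U. Smilansky, Phys. Rev. B **47**, 4440 (1993); J. T. Chalker, I. V. Lerner and R. A. Smith, Phys. Rev. Lett. **77**, 554 (1996).

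[12] C. W. J. Beenakker and P. W. Brouwer, Physica E **9**, 463 (2001); Y. V. Fyodorov, D. V. Savin and H.-J. Sommers, J. Phys. A **38**, 10731 (2005).

[13] A. Alastuey and Ph. A. Martin, J. Stat. Phys. **39**, 405 (1985); Ph. A. Martin, Rev. Mod. Phys. **60**, 1075 (1988).
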